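# MAXIMUM ENTROPY OPTIMIZATION IN POLYLOGARITHMIC TIME: SECOND MOMENTS ON GRIDS OF FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The problem studied here is to find the distribution of greatest entropy on a finite sample space whose moments lie within a distance $\sqrt\Omega$ of given data. Milman, Jiang, Jelliffe and Wang [1] met it in constructing discrete priors for drug dosage control. Their main result [1, Theorem 3.2] asserts that the dual functional has a bounded level set when the problem is feasible and its solution is not uniform. Global convergence of gradient and trust region methods follows. The theorem gives neither a test of its hypothesis nor a bound on the work. With $q$ variables and $g$ grid points for each, a single evaluation of the dual is a sum of $N=g^q$ terms.

Later work has made the convergence quantitative. Singh and Vishnoi [2] and Straszak and Vishnoi [3] bounded the multipliers and reduced the equality constrained problem to counting. The first paper needs data well inside the moment polytope, and the second needs facets with small coefficients. Bürgisser, Li, Nieuwboer and Walter [4] gave interior point methods taking $\sqrt N$ iterations, up to a logarithmic factor. Barnfield, Burke, Friedlander and Hoheisel [5] proved global linear convergence of a Newton method for the penalized problem, and Sakabe [6] obtained rates for infeasible data. Each of these methods either sums over all $N$ points or assumes an oracle that does so.

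We show that the *total* work can be polynomial in $\log N$. Suppose that $q$ is fixed, that the sample space is a uniform grid or the set of integer points of a rational polytope, that the moments have degree at most two, and that the data are rational. Theorem 4.5 then gives a deterministic algorithm that decides feasibility exactly and approximates the solution of every feasible instance within $\epsilon$ in $\ell_1$. Whenever the dual has a nonempty bounded level set, the algorithm also finds its minimizer within $\epsilon$. The running time is polynomial in the input length and $\log(1/\epsilon)$. No margin of feasibility is assumed, and the solution need not be log-concave.

Section 2 develops a path of penalized problems. Section 3 uses it to determine, for an arbitrary constraint matrix, exactly which level sets are bounded. This also corrects an endpoint case of [1, Theorem 3.2]. The problem is then reduced to evaluating the logarithm of the partition function. The bound on the multipliers and the use of the ellipsoid method in that section follow the approach of [2].

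Section 4 contains the main new step. It shows that in fixed dimension $\sum e^{Q(x)}$, taken over the integer points of a polytope, can be approximated to high relative accuracy in polynomial time for an *arbitrary* quadratic $Q$. The tools are the algorithms of Lenstra [7] and Barvinok [8], whose methods cover linear exponents and polynomial weights [9]. The dyadic cells and reflections are those of Cook, Hartmann, Kannan and McDiarmid [10], and the exchange procedure is that of Awerbuch and Kleinberg [11].

Maximizing $Q$ is a by-product. Del Pia and Weismantel [12] solved that problem in the plane. We also recall, without having been able to consult it, a 2026 announcement by Ari and Hildebrand for every fixed dimension, based on symmetric displacements within cells. No priority is claimed for the maximization.

Section 5 applies the result to the grids of [1]. It also shows that, unless P = NP, one can neither let $q$ vary nor admit moments of degree four.

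**2. Moment Matching Problem.** Let $T$ be a $d\times N$ matrix, $N\ge2$, whose columns $a_i$ have Euclidean length $|a_i|\le B$, where $B\ge1$. No rank condition is imposed. Given $m\in R^d$ and $\Omega\ge0$, the problem is

$$\max H(p)=-\sum_i p_i\log p_i\quad\text{subject to}\quad p\ge0,\quad \sum_i p_i=1,\quad |Tp-m|^2\le\Omega. \tag{2.1}$$

Equality constraints correspond to $\Omega=0$. Let $\bar m$ be the point of the convex hull of the columns nearest to $m$, and let $\bar a$ be the average of the columns. Put

$$\bar r=m-\bar m,\qquad \Omega_-=|\bar r|^2,\qquad \Omega_+=|m-\bar a|^2 .$$

The problem is feasible exactly when $\Omega\ge\Omega_-$. Its solution $p^*$ is then unique, and is uniform exactly when $\Omega\ge\Omega_+$.

Define

$$f(\lambda)=\log\sum_i e^{\langle\lambda,a_i\rangle},\qquad (p_\lambda)_i=e^{\langle\lambda,a_i\rangle-f(\lambda)} .$$

Then $\nabla f=Tp_\lambda$, and $C=\nabla^2f$ is the covariance of the columns under $p_\lambda$, so $0\preceq C\preceq B^2I$. In particular $f$ has Lipschitz constant $B$. So has the map $\lambda\mapsto p_\lambda$ into $\ell_1$, since its derivative in a direction $h$ has norm at most $\langle h,Ch\rangle^{1/2}$.

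For $t>0$ the functional

$$F_t(\lambda)=f(\lambda)-\langle\lambda,m\rangle+\frac{|\lambda|^2}{2t}$$

is strongly convex. Let $\lambda(t)$ be its minimizer, which is smooth in $t$, and let $V(t)$ be its minimum. Write $p(t)=p_{\lambda(t)}$, $r(t)=m-Tp(t)$ and $\omega(t)=|r(t)|^2$. Stationarity gives $\lambda(t)=tr(t)$, and $V'=-\omega/2$. Since $|r|\le|m|+B$, as $t\to0$ we have $\lambda(t)\to0$, $\omega\to\Omega_+$ and $V\to\log N$.

Let $D$ denote relative entropy. Every distribution $p$ satisfies $H(p)=f(\lambda)-\langle\lambda,Tp\rangle-D(p\|p_\lambda)$. Setting $\lambda=\lambda(t)$ and completing the square gives

$$H(p)-\frac t2|m-Tp|^2=V(t)-D(p\|p(t))-\frac t2|m-Tp-r(t)|^2 . \tag{2.2}$$

Taking $p=p(t)$ shows that $V=H(p(t))-t\omega/2$. Taking $p$ with $Tp=\bar m$ shows that $V\ge-t\Omega_-/2$. Together with the nearest point property of $\bar m$, these give

$$|r(t)-\bar r|^2\le\omega(t)-\Omega_-\le\frac{2\log N}{t}. \tag{2.3}$$

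Differentiating $\lambda=tr$ and $r=m-\nabla f(\lambda)$ yields

$$\lambda'=(I+tC)^{-1}r,\qquad -\omega'=2\langle r,C(I+tC)^{-1}r\rangle .$$

To bound the last quantity from below, let $k$ maximize $\langle r,a_k\rangle$. Then $p_k(t)\ge1/N$, and

$$\langle r,a_k-Tp(t)\rangle\ge\langle r,\bar m-Tp(t)\rangle=\langle r,r-\bar r\rangle\ge(\omega-\Omega_-)/2 .$$

Hence $\langle r,Cr\rangle\ge(\omega-\Omega_-)^2/(4N)$. We have proved

**Lemma 2.1.** *The function $\omega$ is nonincreasing, with limits $\Omega_+$ at $0$ and $\Omega_-$ at infinity. Moreover $|\lambda'|\le\sqrt{\Omega_+}$ and*

$$\frac{(\omega-\Omega_-)^2}{2N(1+tB^2)}\le-\omega'\le2B^2\Omega_+ . \tag{2.4}$$

**3. The Inequality Constrained Problem.** The dual functional of [1, (3.26)] is

$$J(\lambda,\lambda_0,v)=\sum_i e^{\langle\lambda,a_i\rangle+\lambda_0-1}-\langle\lambda,m\rangle-\lambda_0+\frac{|\lambda|^2}{4}e^{-v}+\Omega e^v .$$

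With $t=2e^v$ and $u=\lambda_0-1+f(\lambda)$, it becomes

$$J=(e^u-u-1)+F_t(\lambda)+\Omega t/2 . \tag{3.1}$$

Write $L_c=\{J\le c\}$.

**Theorem 3.1.** *If $\Omega_-<\Omega<\Omega_+$, then $J$ has exactly one stationary point $(\lambda^*,\lambda_0^*,v^*)$. It is the minimizer, $p_{\lambda^*}=p^*$, and $\min J=H(p^*)<\log N$. The set $L_c$ is bounded if and only if $c<\log N$, and in that case its points satisfy*

$$|\lambda|\le\frac{c}{\sqrt\Omega-\sqrt{\Omega_-}},\qquad \frac{\log N-c}{\Omega_+-\Omega}\le e^v\le\frac{c}{\Omega-\Omega_-},\qquad |u|\le c+1 . \tag{3.2}$$

*For all other $\Omega\ge0$, every nonempty level set is unbounded.*

Proof. For fixed $t$, (3.1) is stationary only at $u=0$, $\lambda=\lambda(t)$, where it takes its least value $W(t)=V(t)+\Omega t/2$. We have $W'=(\Omega-\omega)/2$ and $W(0+)=\log N$. If $\Omega\le\Omega_-$ or $\Omega\ge\Omega_+$, then $W$ is monotone, so $v$ is unbounded on every nonempty level set.

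Otherwise Lemma 2.1 gives a unique $t^*$ with $\omega(t^*)=\Omega$. This determines the stationary point and minimizes $W$, and $W(t^*)=H(p(t^*))$. By (2.2) every feasible $p$ has $H(p)\le W(t^*)$, so $p^*=p(t^*)$. Since $W<\log N$ on $(0,t^*]$, the set $L_c$ is unbounded for $c\ge\log N$.

From $f(\lambda)\ge\langle\lambda,\bar m\rangle$ we obtain

$$F_t(\lambda)+\frac{\Omega t}2\ge-\sqrt{\Omega_-}\,|\lambda|+\frac{|\lambda|^2}{2t}+\frac{\Omega t}2 .$$

The right side is at least $(\sqrt\Omega-\sqrt{\Omega_-})|\lambda|$, and also at least $(\Omega-\Omega_-)t/2$. Jensen's inequality gives $f(\lambda)\ge\log N+\langle\lambda,\bar a\rangle$, so the left side is at least $\log N-(\Omega_+-\Omega)t/2$. Finally $e^u-u-1\ge\max(0,|u|-1)$. Inserting these bounds in (3.1) gives (3.2). ///

The strict inequality $\Omega>\Omega_-$ must therefore be added to the hypothesis of [1, Theorem 3.2]. For $T=(0\ \ 1)$, $m=2$ and $\Omega=1$, the problem has the nonuniform solution $(0,1)$, yet no nonempty level set is bounded. The next result covers this endpoint too.

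**Theorem 3.2.** *Let $T$ be an integer matrix, and let $m$, $\Omega\ge0$ and $0<\epsilon<1$ be rational. Suppose $N$ and an integer bound $B$ are given, together with an oracle that returns $f(\lambda)$ within $\delta$ for rational $\lambda$ and $\delta>0$. In oracle time polynomial in $d$, $\log N$, $\log B$ and the lengths of $m,\Omega,\epsilon$, one can*

*(a) compute $\Omega_-$ and $\Omega_+$ exactly, and so decide feasibility;*

*(b) if $\Omega\ge\Omega_-$, find a rational $\lambda$ with $\|p_\lambda-p^*\|_1\le\epsilon$;*

*(c) if $\Omega_-<\Omega<\Omega_+$, find a rational point within $\epsilon$ of $(\lambda^*,\lambda_0^*,v^*)$.*

Proof. A convex function given by an approximate evaluation oracle can be minimized over a ball, to any additive error, in oracle polynomial time [13, Theorem 4.3.13]. We have $|\lambda(t)|\le t(|m|+B)$ and $F_t(\lambda)-V(t)\ge|\lambda-\lambda(t)|^2/(2t)$. Hence for rational $t$ we can compute $\lambda(t)$, $r(t)$ and $\omega(t)$ within any $\eta>0$, at a cost polynomial in the data, the length of $t$ and $\log(1/\eta)$.

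For (a), note that $\bar m$ lies in the relative interior of a simplex spanned by columns of $T$. It is therefore the orthogonal projection of $m$ on their affine hull. By Cramer's rule the denominators of $\bar r$ have a known bound of polynomial length. By (2.3), a value of $t$ of polynomial length makes $r(t)$ close enough for continued fractions to recover $\bar r$. In the same way $\bar a$, whose denominators divide $N$, is recovered for small $t$ from

$$|m-r(t)-\bar a|\le B^2t(|m|+B).$$

For (c), put $\Delta=\min(\Omega-\Omega_-,\Omega_+-\Omega)$, a positive rational of polynomial length. By (2.3) and (2.4),

$$\frac{\Delta}{2B^2\Omega_+}\le t^*\le t_1,\qquad t_1=\frac{2N}{\Delta}.$$

If $0<t\le t_1$ and $|\omega(t)-\Omega|\le\delta\le\Delta/2$, then $\omega-\Omega_-\ge\Delta/2$ between $t$ and $t^*$. So (2.4) gives

$$|t-t^*|\le8N(1+t_1B^2)\,\delta/\Delta^2 .$$

Bisect $[0,t_1]$, evaluating $\omega$ within $\delta/2$. Stop when the estimate is within $\delta/2$ of $\Omega$ or the interval is shorter than $\delta$. Every sign used before stopping is correct, so this finds $t^*$ to any accuracy in polynomial time. The bound on $|\lambda'|$, the formulas $\lambda_0^*=1-f(\lambda^*)$ and $v^*=\log(t^*/2)$, and the lower bound on $t^*$ now give (c). They also give (b) in this range.

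If $\Omega\ge\Omega_+$, take $\lambda=0$. There remains $\Omega=\Omega_-$, where the feasible distributions are those with $Tp=\bar m$. Putting $p=p^*$ in (2.2) gives

$$D(p^*\|p(t))\le H(p(t))-H(p^*). \tag{3.3}$$

Consider an integer system of inequalities in $N$ unknowns with subdeterminants at most $\beta$ in absolute value. Suppose its right side is changed by at most $\eta$ in each entry and it remains solvable. Then every old solution is within $N\beta\eta$ of a new one in the maximum norm [14, Theorem 10.5]. For the system $Tp=y$, $\sum p_i=1$, $p\ge0$, we may take $\beta=((d+1)B)^{d+1}$. By (2.3) there is thus a feasible $p'$ with

$$\|p'-p(t)\|_\infty\le\theta,\qquad\theta=N\beta\,(2\log N/t)^{1/2}.$$

For $x,y\in[0,1]$ with $s=|x-y|\le1/2$, one has $|x\log x-y\log y|\le-s\log s\le\sqrt s$ [15, proof of Theorem 17.3.3]. If $\theta\le1/2$, it follows that $H(p(t))\le H(p')+N\sqrt\theta\le H(p^*)+N\sqrt\theta$. Pinsker's inequality and (3.3) now give $\|p(t)-p^*\|_1^2\le2N\sqrt\theta$. A value of $t$ of polynomial length makes this at most $\epsilon^2/4$, and we return $\lambda(t)$ within $\epsilon/(2B)$. ///

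The oracle must work in time polynomial in the *length* of $\lambda$, because $|\lambda|$ can be exponentially large. We construct one next.

**4. Algorithms.** Throughout this section $q$ is fixed. Let $\Gamma=P\cap Z^q$ be nonempty, where $P$ is a polytope given by $n$ inequalities $s_j(x)\ge0$ and the $s_j$ are affine with integer coefficients. Let $Q$ be a rational polynomial of degree at most two. Write $Q_2$ for its homogeneous quadratic part and $Q^*=\max_\Gamma Q$. "Polynomial" refers to the binary length of these data. The coordinates of points of $P$, and hence $N=|\Gamma|$, have bounds of polynomial length.

By a *block* we mean the intersection of a rational polytope with a coset of $2Z^q$. Two published algorithms are used. They apply to blocks after a substitution $x=x_0+2y$.

**(L)** In fixed dimension one can maximize a rational linear function over a block, or find that the block is empty, in polynomial time [7].

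**(B)** In fixed dimension one can sum a rational polynomial over a block exactly, in time polynomial in its degree and in the length of the data [8, 9].

Put two points of $\Gamma$ in the same *class* if they are congruent modulo 2 and, for every $j$, the integers $s_j$ at the two points have the same number of binary digits. (Zero has no digits.) Each class is a block.

If $s_j<2^\ell$ on $\Gamma$ for all $j$, the digit counts are determined by the position of a point relative to the $n\ell$ hyperplanes $s_j=2^k-\frac12$, $0\le k<\ell$. These cut $R^q$ into at most $(n\ell+1)^q$ regions, so there are at most $2^q(n\ell+1)^q$ classes. To list them, split by parity and then by one $s_j$ at a time, discarding empty blocks by (L). The same bound holds at every stage, so this takes polynomial time.

Within a class, near optimality controls the curvature of $Q$ from both sides.

**Lemma 4.1.** *If $x,y$ lie in one class and $Q(x),Q(y)\ge Q^*-K$, then $|Q_2(x-y)|\le4K$.*

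Proof. Since $s_j(y)\le2s_j(x)$ for all $j$, the point $2x-y$ lies in $\Gamma$. Hence

$$2Q_2(x-y)=Q(2x-y)+Q(y)-2Q(x)\le2K .$$

By parity and convexity, $(x+y)/2$ lies in $\Gamma$. Hence

$$\tfrac12Q_2(x-y)=Q(x)+Q(y)-2Q((x+y)/2)\ge-2K .\qquad ///$$

Near optimal points can therefore be enclosed in a parallelepiped on which $Q$ varies little, even at its nonintegral points.

**Lemma 4.2.** *Let $S$ be a nonempty subset of one class, given as a union of blocks, and suppose $Q\ge Q^*-K$ on $S$. In polynomial time one can find affinely independent points $x_0,\dots,x_k\in S$ such that*

$$\Pi=\Big\{x(\xi)=x_0+\sum_{i=1}^k\xi_i(x_i-x_0):\ \|\xi\|_\infty\le2\Big\}$$

*contains $S$. On $\Pi$,*

$$|Q(x(\xi))-Q(x(\xi'))|\le30q^2K\,\|\xi-\xi'\|_\infty . \tag{4.1}$$

Proof. By (L), linear functions can be optimized over $S$. Start from any $x_0\in S$, and write $h_i=x_i-x_0$ for the points chosen later. Maximize and minimize a basis of the linear functions that vanish on the $h_i$ found so far. This either produces a new independent point or shows that the present points span the affine hull of $S$.

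Next maximize $\pm\xi_i$ over $S$ for each $i$. If some $x\in S$ has $|\xi_i|>2$, replace $x_i$ by $x$. This more than doubles the $k$-dimensional volume spanned by the $h_i$. That volume is at least 1, being the square root of a positive integer, and is at most $(\operatorname{diam}P)^k$. The exchanges therefore stop after polynomially many steps, with $S\subset\Pi$.

Write $Q(x(\xi))=Q(x_0)+\sum\alpha_i\xi_i+\sum\beta_{ij}\xi_i\xi_j$, where

$$\beta_{ij}=\tfrac12\big[Q_2(h_i)+Q_2(h_j)-Q_2(h_i-h_j)\big],\qquad \alpha_i=Q(x_i)-Q(x_0)-Q_2(h_i).$$

Each argument of $Q_2$ here is a difference of points of $S$. By Lemma 4.1, $|\beta_{ij}|\le6K$ and $|\alpha_i|\le5K$. Each partial derivative on the cube is thus at most $5K+24qK\le30qK$ in absolute value, and (4.1) follows. ///

Subdividing $\Pi$ into a bounded number of pieces now lets us halve $K$, without knowing $Q^*$.

**Proposition 4.3.** *Let $K=2^j$, where $j$ is an integer. In time polynomial in the data and $|j|$, one can compute for each class $G$ a union $S_G$ of at most $(1440q^2)^q$ blocks such that*

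$$\{x\in G:Q(x)\ge Q^*-K/2\}\subset S_G\subset\{x\in G:Q(x)\ge Q^*-K\}. \tag{4.2}$$

*In particular, $Q^*$ can be computed exactly in polynomial time.*

Proof. If $K$ exceeds the oscillation of $Q$ on $P$, take $S_G=G$. A power of two of polynomial length has this property, so it suffices to pass from $K$ to $K/2$.

An empty $S_G$ is left empty. For each other class construct $\Pi_G$ by Lemma 4.2, and divide its parameter cube into closed cubes of side $1/(360q^2)$. Intersect their images with $G$, and call the resulting blocks *pieces*. By (4.1), $Q$ varies by at most $K/12$ on a piece.

Use (L) to choose a representative point in each nonempty piece. Let $\mu$ be the largest value of $Q$ at a representative, over all classes. A maximizer of $Q$ lies in some piece, so

$$Q^*-K/12\le\mu\le Q^* .$$

The new $S_G$ is the union of those pieces of $G$ whose representatives have $Q\ge\mu-K/3$.

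At any point of a retained piece, $Q\ge\mu-K/3-K/12\ge Q^*-K/2$. Conversely, a point of $G$ with $Q\ge Q^*-K/4$ belongs to the old $S_G$, and hence to a piece. The representative of that piece has $Q\ge Q^*-K/3\ge\mu-K/3$, so the piece is retained. This is (4.2) for $K/2$.

Each new block is determined by $G$, at most $q+1$ points of $\Gamma$, and one small cube. The lengths of the descriptions therefore do not grow from round to round.

Finally, take $K$ below the reciprocal of a common denominator of the coefficients of $Q$. Some $S_G$ is nonempty, and each of its points maximizes $Q$. ///

**Theorem 4.4.** *Fix $q$. Given $P$, $Q$, a rational polynomial $\phi$ of degree at most four and a rational $0<\delta<1/3$, one can compute*

$$\sum_{x\in\Gamma}\phi(x)\,e^{Q(x)-Q^*}$$

*within $\delta$ in polynomial time. The same holds for $\log\sum_{x\in\Gamma}e^{Q(x)}$.*

Proof. Compute $Q^*$, and compute $N$ by (B). Choose an integer $\Phi\ge1$ of polynomial length that bounds $|\phi|$ on $P$, and put $\theta=\delta/(N\Phi)$. Let $K$ be a power of two between $2\log(1/\theta)$ and $8\log(1/\theta)$. Construct the sets $S_G$ of Proposition 4.3 and, for the nonempty ones, the parallelepipeds $\Pi_G$.

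The blocks $G\cap\Pi_G$ are disjoint. By (4.2), a point of $\Gamma$ in none of them has $e^{Q-Q^*}\le e^{-K/2}\le\theta$. On $\Pi_G$, comparison with $x_0\in S_G$ through (4.1) gives

$$|Q-Q^*|\le w,\qquad w=61q^2K .$$

Let $E$ be the Taylor polynomial of the exponential of degree $8w$. Its error on $[-w,w]$ is at most $e^w(e/8)^{8w}\le e^{-7w}\le\theta$. Consequently

$$\sum_G\ \sum_{x\in G\cap\Pi_G}\phi(x)\,E(Q(x)-Q^*)$$

differs from the required sum by at most $N\Phi\theta=\delta$. The summand is a polynomial in $q$ variables whose degree and coefficient lengths are polynomially bounded. So (B) evaluates this expression exactly in polynomial time.

For $\phi=1$ the required sum is at least 1. Its logarithm is therefore obtained to comparable accuracy, and adding $Q^*$ proves the last assertion. ///

We can now state the main result.

**Theorem 4.5.** *Fix $q$. Let the sample space be $\Gamma=P\cap Z^q$, where $P$ is a rational polytope with at least two integer points. Let the rows of $T$ be the values on $\Gamma$ of given rational polynomials of degree at most two. Let $m$, $\Omega\ge0$ and $0<\epsilon<1$ be rational. In time polynomial in the binary length of these data, a deterministic algorithm*

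*(a) computes $\Omega_-$ and $\Omega_+$, and so decides whether (2.1) is feasible and whether $J$ has a nonempty bounded level set;*

*(b) if (2.1) is feasible, finds a rational $\lambda$ with $\|p_\lambda-p^*\|_1\le\epsilon$;*

*(c) if $J$ has a nonempty bounded level set, finds a rational point within $\epsilon$ of the minimizer of $J$.*

*In case (b), using random bits, one can also draw in polynomial time a point of $\Gamma$ whose law is within $2\epsilon$ of $p^*$ in $\ell_1$.*

Proof. Multiply $T$ and $m$ by a common denominator $\nu$ of the coefficients of the rows, and multiply $\Omega$ by $\nu^2$. This leaves $p^*$ and $\lambda_0^*$ unchanged, divides $\lambda^*$ by $\nu$, and subtracts $2\log\nu$ from $v^*$. We may therefore assume that $T$ is integral. The number $N$ is found by (B), and both $N$ and a bound $B$ have polynomial length.

If $a(x)$ is the column indexed by $x$, then $Q(x)=\langle\lambda,a(x)\rangle$ has degree at most two. Theorem 4.4 thus supplies the oracle for $f$, and (a)–(c) follow from Theorems 3.1 and 3.2.

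To sample from $p_\lambda$, bisect the integer range of one coordinate. Choose a half with probability proportional to its sum of $e^Q$, and repeat until one point remains. There are polynomially many choices. Empty halves are detected by (L), and Theorem 4.4 gives each probability to any required accuracy. ///

Theorem 4.4 also bears on the Newton iteration of [1]. Taking for $\phi$ the constant 1, the rows of $T$ and their pairwise products gives the sums in the gradient and Hessian of $J$, up to the common factor $e^{Q^*+\lambda_0-1}$. The sample space is never enumerated.

**5. Examples.** Consider the means and cross correlations of [1, Section 4] on a uniform grid with rational ranges and $g\ge2$ points per variable. Each parameter is an affine function of an integer in $\{0,\dots,g-1\}$, so Theorem 4.5 applies with $P$ a cube. For fixed $q$, the whole computation is polynomial in $\log g$, $\log(1/\epsilon)$ and the length of the remaining data.

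Indefinite exponents cannot be avoided here, because every $p_\lambda$ is the solution for its own moments. The facet coefficients are not small either. Already for $q=1$, the facets $(x-j)(x-j-1)\ge0$ have coefficients of order $g$.

In the digoxin example of [1], only the first and second moments of the individual variables are matched. Then $f$ is a sum of one-dimensional terms, each covered by Theorem 4.4. Theorem 3.2 consequently gives a bound polynomial in both $q$ and $\log g$.

In general, two of the restrictions in Theorem 4.5 are necessary unless P = NP.

First let $q$ vary. Take $\Gamma=\{0,1\}^q$, rows $x_ix_j$ for $i\le j$, and $\Omega=0$. Feasibility is then membership in the correlation polytope, which is NP-complete [16].

Next take $q=2$ and allow degree four. It is NP-complete to decide, for positive integers $a,b,c$, whether $x^2\equiv a\pmod b$ for some integer $0<x<c$ [17]. Use the box $1\le x\le c-1$, $|y|\le c^2+a$, the single row $(x^2-a-by)^2$, and $m=\Omega=0$. Problem (2.1) is feasible exactly when such an $x$ exists.

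**6. Concluding Remarks.** For second moments on a uniform grid of fixed dimension, the qualitative convergence theorem of [1] can be replaced by a bound on the total work that is polynomial in the logarithm of the number of primal variables. The feasibility hypothesis is decided within the same bound.

The degree of the polynomial grows with $q$ and the constants are large, so no practical gain is claimed for grids of ten points per variable. At $\Omega=\Omega_-$, which includes the feasible equality constrained problem, the guarantee concerns the distribution and not the multipliers. Nonuniform grids and moments of degree three are not covered.
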